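# No Borel criterion for characteristic energy distances in infinite dimensions, and the optimal density conditions on Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy distance integrates the squared difference of two characteristic functionals against a symmetric reference measure. The reference measure is called characteristic if the distance separates all distributions. In finite dimensions this happens exactly when it has full support. We show that on every infinite dimensional separable Banach space the characteristic reference measures form a complete coanalytic set, so that no Borel condition can replace the support criterion. On an infinite dimensional separable Hilbert space the same holds for the laws of random directions that satisfy the Cramér–Wold theorem.

Among the locally convex topologies no finer than the norm topology of such a Hilbert space, we then identify the weakest for which a dense support is sufficient and the strongest for which it is necessary. The first is the Sazonov topology. The second is generated by the symmetric convex open sets whose finite dimensional central sections have bounded first Dirichlet eigenvalues. It gives an exact criterion for all supports that are finite Boolean combinations of open or closed convex sets.

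The main tool is a dimension-free Harnack inequality for the third convolution power of the variation of a band-limited measure. It also yields an $L^1$ uncertainty principle that is sharp, up to an absolute constant, for every symmetric convex body.

## 1 Introduction

Many tests for the equality of two distributions, or for the independence of two random elements, estimate a distance that should vanish only under the null hypothesis. For heavy-tailed functional data this distance should be defined for all distributions. Dette and Tang (2024) obtain such distances on a Hilbert space by integrating the squared difference of characteristic functionals against a reference measure $\nu$. The result is the maximum mean discrepancy of a translation invariant kernel. The basic question is which $\nu$ are *characteristic*, that is, lead to a distance that separates all distributions.

On $\mathbb R^d$ these are the measures with full support (Sriperumbudur et al., 2010). Dette and Tang prove that full support is sufficient on a Hilbert space, and their Theorems 2.4 and 3.3 state that it is also necessary. The necessity is false (Example 2.2), so one has to ask what the correct condition is.

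**Main contributions.**

1. On every infinite dimensional separable Banach space, the set of characteristic reference measures is complete coanalytic (Theorem 2.3). Hence no Borel condition on $\nu$, or on its kernel, is both necessary and sufficient.
2. On a separable Hilbert space we find the best sufficient and the best necessary density condition on the support, among locally convex topologies no finer than the norm topology (Theorem 2.4). In infinite dimensions they differ. The necessary one is also sufficient for every finite Boolean combination of open or closed convex sets, with no further assumption on these sets.
3. Both results rest on a new inequality. If a complex measure $\mu$ is band-limited in a direction, then a shift in that direction changes $|\mu|*|\mu|*|\mu|$ by a bounded factor that does not depend on the dimension (Theorem 3.1). It leads to the $L^1$ concentration radius of measures with spectrum in an arbitrary symmetric convex body, up to an absolute constant (Theorem 3.2).

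The first result does not exclude non-Borel reformulations such as Lemma 2.1. The geometric criteria in the second are proved for Hilbert spaces only.

**Related works.** Sufficient conditions for characteristic kernels on function spaces are given by Wynne and Duncan (2022) and Ziegel et al. (2024). Cuesta-Albertos et al. (2007) prove a Cramér–Wold theorem for random directions under moment conditions. The model for Theorem 2.3 is the theorem of Kaufman (1984) and Solovay that the closed sets of uniqueness for trigonometric series form a complete coanalytic set; see Kechris and Louveau (1987). Our construction is different. Nuclearity thresholds of a related kind occur in the work of Banaszczyk (1991) on closed subgroups.

The construction of concentrated band-limited densities from Dirichlet eigenfunctions is classical (Yudin, 1976), and the ball is treated by Ehm et al. (2004). What is new in Theorem 3.2 is the converse, for complex measures and all symmetric convex bodies. The $L^1$ concentration bounds of Donoho and Stark (1989) depend on volumes only.

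The shift inequality in Theorem 3.1 is the defining property of pure differential privacy for additive noise, and we use the packing argument of Hardt and Talwar (2010). Colbrook and Stepaniants (2026) and Brazitikos (2026) bound Dirichlet eigenvalues by means of log-concave measures carried by the body. Like the former, our Lemma A.2 bounds the eigenvalue in terms of itself. It starts from a measure on the dual side, which need not be log-concave, and uses the martingale of stochastic localization (Eldan, 2013).

**Organization.** Section 2 contains the results on reference measures, and Section 3 those on characteristic functionals with convex support. All proofs are given in Appendix A.

## 2 Energy distances in Banach and Hilbert spaces

Throughout, $\mathbb B\ne\{0\}$ is a real separable Banach space and $\mathbb H$ is a real separable infinite dimensional Hilbert space, identified with its dual. We write $\mathbb N=\{1,2,\dots\}$. For a finite complex Borel measure $\mu$ on $\mathbb B$, with variation $|\mu|$ and norm $\|\mu\|=|\mu|(\mathbb B)$, put
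$$\varphi_\mu(w)=\int e^{\mathrm i w(x)}\,\mu(\mathrm dx),\qquad w\in\mathbb B^*.$$
Let $\mathcal A$ be the set of all these functionals. The functional $\varphi_\mu$ determines $\mu$ and is weak\* sequentially continuous. The set $\mathcal A$ is closed under products, translations and the reflection $w\mapsto-w$.

### 2.1 Characteristic reference measures

The $\sigma$-algebra generated by the maps $w\mapsto w(x)$ makes $\mathbb B^*$ a standard Borel space. For $\mathbb H$ it is the usual Borel $\sigma$-algebra. A *reference measure* is a symmetric probability measure $\nu$ on $\mathbb B^*$, and we make no assumption on its support. Following Dette and Tang (2024), define
$$\mathrm{Ed}_\nu^2(P,Q)=\int|\varphi_P-\varphi_Q|^2\,\mathrm d\nu,\qquad \mathrm{dCov}_\nu^2(X,Y)=\int|\varphi_{X,Y}-\varphi_X\otimes\varphi_Y|^2\,\mathrm d(\nu\otimes\nu).$$
The measure $\nu$ is *characteristic* if $\mathrm{Ed}_\nu(P,Q)=0$ implies $P=Q$ for all probability measures $P,Q$ on $\mathbb B$.

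The next lemma is of a standard type (compare Lyons, 2013; Szabó and Sriperumbudur, 2018). It shows that our results apply equally to two-sample and to independence testing.

**Lemma 2.1.** *For a reference measure $\nu$ the following are equivalent:*

1. *$\nu$ is characteristic;*
2. *no nonzero $\varphi\in\mathcal A$ vanishes $\nu$-almost everywhere;*
3. *$\mathrm{dCov}_\nu(X,Y)=0$ implies that $X$ and $Y$ are independent.*

On $\mathbb H$, condition (2) depends only on $\operatorname{supp}\nu$. Every nonempty symmetric closed set is the support of a reference measure.

**Example 2.2.** Let $\operatorname{supp}\nu=\{w\in\mathbb H:\|w\|\ge1\}$, and let $(e_n)$ be orthonormal. Every $w$ is the weak limit of $w+2e_n$, and these points eventually lie in the support. Thus $\nu$ is characteristic without having full support. The necessity proof of Dette and Tang uses a perturbation that has to be positive definite and to vanish at the origin, and such a function is identically zero. Their sufficiency statement is not affected.

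### 2.2 The complexity of the characteristic property

The reference measures form a standard Borel space, with the $\sigma$-algebra generated by the maps $\nu\mapsto\nu(A)$. A subset of a standard Borel space is *coanalytic* if its complement is a Borel image of a Borel set. It is *complete coanalytic* if, in addition, every coanalytic set is its preimage under some Borel map. Such a set is not Borel (Kechris, 1995).

A probability measure $\sigma$ on the unit sphere of $\mathbb H$ has the *Cramér–Wold property* if $P=Q$ whenever $\langle\cdot,\theta\rangle$ has the same law under $P$ and $Q$ for $\sigma$-almost every $\theta$.

**Theorem 2.3.**

(i) *If $\dim\mathbb B=\infty$, the set of characteristic reference measures is complete coanalytic.*

(ii) *The set of symmetric probability measures on the unit sphere of $\mathbb H$ with the Cramér–Wold property is complete coanalytic.*

In finite dimensions the characteristic property says that $\nu$ charges every ball from a countable base, which is a Borel condition. Thus a Borel criterion exists if and only if $\dim\mathbb B<\infty$. Part (i) excludes, for example, every criterion obtained from kernel values, moments or finite dimensional marginals of $\nu$ by countably many Borel operations. By part (ii) this remains so for the sliced Gaussian kernels $\int\exp(-\langle x-y,\theta\rangle^2/2)\,\sigma(\mathrm d\theta)$ on $\mathbb H$.

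The proof is in Section A.7; here is the idea. We find frequencies at which a Gaussian characteristic functional is very small, but which no nonzero member of $\mathcal A$ can avoid. Any finite number of them can be turned into zeros by subtracting a measure of small mass, and infinitely many such corrections can be multiplied together. We arrange the frequencies along a tree so that the corrections succeed exactly when the tree has an infinite branch.

### 2.3 Optimal density conditions

For an open set $D$ in a Euclidean space let
$$\lambda_1(D)=\inf\Big\{\int|\nabla g|^2:\ g\in C_c^\infty(D),\ \int g^2=1\Big\}$$
be the first Dirichlet eigenvalue. For a convex body we use the same symbol for the eigenvalue of its interior. For a nonempty symmetric convex open set $U\subset\mathbb H$ define
$$\lambda(U)=\sup_F\lambda_1(U\cap F),$$
where $F$ runs through the nonzero finite dimensional subspaces.

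The sets with $\lambda(U)<\infty$ are stable under dilations and, by Theorem 3.3, under finite intersections. They are therefore a neighbourhood base at zero of a locally convex topology, which we call the *Dirichlet topology*. The *Sazonov topology* is generated by the seminorms $\|Tw\|$ with $T$ Hilbert–Schmidt (Sazonov, 1958).

**Theorem 2.4.** *Let $\tau$ be a locally convex vector topology on $\mathbb H$ that is no finer than the norm topology.*

(i) *Every reference measure with $\tau$-dense support is characteristic if and only if $\tau$ contains the Sazonov topology.*

(ii) *Every characteristic reference measure has $\tau$-dense support if and only if $\tau$ is contained in the Dirichlet topology.*

(iii) *Suppose $\operatorname{supp}\nu$ is obtained from finitely many convex sets, each open or closed, by unions, intersections and complements. Then $\nu$ is characteristic if and only if $\operatorname{supp}\nu$ is dense in the Dirichlet topology.*

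**Corollary 2.5.** *Let $T\neq0$ be a bounded operator on $\mathbb H$, with trace norm $\|T\|_1\in(0,\infty]$. Then*
$$\tfrac14\|T\|_1^2\le\lambda(\{w:\|Tw\|<1\})\le\tfrac{\pi^2}4\|T\|_1^2.\tag{2.1}$$
*A reference measure with support $\{w:\|Tw\|\ge1\}$ is characteristic if and only if $T$ is not of trace class. No topology $\tau$ as in Theorem 2.4 makes density of the support both necessary and sufficient.*

**Example 2.6.** Let $\mathbb H=L^2([0,1])$ and let $C$ be the covariance operator of Brownian motion. The eigenvalues of $C^{1/2}$ are of order $1/k$. A reference measure with support $\{w:\langle Cw,w\rangle\ge r\}$ is therefore characteristic for every $r>0$, although the characteristic functional of Brownian motion is at most $e^{-r/2}$ on this support. For integrated Brownian motion the eigenvalues of $C^{1/2}$ are summable, and the corresponding reference measures are not characteristic.

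## 3 Characteristic functionals with convex support

A band-limited measure can have a density with many zeros, so its variation need not be comparable with its shifts. Two further convolutions remove this obstacle.

**Theorem 3.1.** *Let $\mu$ be a finite complex measure on $\mathbb B$, let $\theta\in\mathbb B$ and $a\ge0$, and suppose that $\varphi_\mu(w)=0$ whenever $|w(\theta)|>a$. Then $\mathsf m=|\mu|*|\mu|*|\mu|$ satisfies*
$$\mathsf m(A+\theta)\le e^{5a}\,\mathsf m(A)\qquad\text{for all Borel sets }A.$$

The proof is in Section A.3. Along a line, complex analysis bounds an integral of the *second* differences of the log-density. Conditionally on their sum, three summands can be shifted by $s\theta$, $s\theta$ and $-2s\theta$. The mismatch between the scales $s$ and $2s$ converts this bound into a bound on the *first* derivative.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $K\subset\mathbb R^n$ be a symmetric convex body, and let $\mu\neq0$ be a finite complex measure with $\varphi_\mu=0$ outside $K$. If $R>0$ and $|\mu|(\{|x|\le R\})\ge\|\mu\|/2$, then*
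$$\lambda_1(K)\le CR^2.$$
*Conversely, some probability measure satisfies these assumptions with $R^2=9\lambda_1(K)$.*

Since $C$ does not depend on $n$, the result passes to Hilbert space.

**Theorem 3.3.** *Let $U\subset\mathbb H$ be nonempty, symmetric, convex and open. A nonzero $\varphi\in\mathcal A$ vanishing outside $U$ exists if and only if $\lambda(U)<\infty$. In that case $\varphi$ can be chosen as the characteristic functional of a probability measure with second moment at most $4\lambda(U)$.*

## A Proof of main results

### A.1 Useful lemmas

The first lemma is a classical logarithmic integral estimate; see Koosis (1988) for the Poisson inequality used in it.

**Lemma A.1.** *If $f$ is entire, $|f(\zeta)|\le Me^{a|\operatorname{Im}\zeta|}$ and $f(0)>0$, then*
$$\int_0^\infty\log\frac{f(0)^2}{|f(s)f(-s)|}\,\frac{\mathrm ds}{s^2}\le\pi a.$$

*Proof.* Put $G(\zeta)=f(\zeta)f(-\zeta)/f(0)^2$, so that $G(\zeta)=1+O(\zeta^2)$ at zero. The function $e^{2\mathrm ia\zeta}G(\zeta)$ is bounded and analytic in the upper half plane. Hence $\log|G(s)|/(1+s^2)$ is integrable, and
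$$\log|G(\mathrm it)|-2at\le\frac{2t}\pi\int_0^\infty\frac{\log|G(s)|}{s^2+t^2}\,\mathrm ds,\qquad t>0.$$
Divide by $2t$ and let $t\downarrow0$, using dominated convergence. ∎

Let $K\subset\mathbb R^n$ be a symmetric convex body with support function $h_K$. Call a probability measure $\mathsf m$ *$K$-Lipschitz* if $\mathsf m(A+\theta)\le e^{h_K(\theta)}\mathsf m(A)$ for all $A$ and $\theta$.

**Lemma A.2.** *If the law of $X$ is $K$-Lipschitz, then $\lambda_1(K)\le32\,\mathbb E|X|^2$.*

*Proof.* Assume $\mathbb E|X|^2<\infty$ and write $\lambda=\lambda_1(K)$. Choose a real $g\in C_c^\infty(\operatorname{int}K)$ with $\int g^2=1$ such that the matrix $J=\int\nabla g\,\nabla g^{\mathsf T}$ satisfies $\operatorname{tr}J\le2\lambda$. This matrix is positive definite. Let $W$ be a standard Brownian motion in $\mathbb R^n$, independent of $X$. For $t>0$ put
$$Y=X+t^{-1}J^{1/2}W_t,\qquad\Gamma=J/t,\qquad\Sigma_t=\operatorname{Cov}(X\mid Y).$$

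The law of $Y$ is again $K$-Lipschitz and has a smooth positive density $p$. Thus $\eta=-\nabla\log p$ takes its values in $K$. Differentiating the Gaussian convolution gives Tweedie's formulas
$$\Gamma\eta(Y)=\mathbb E[Y-X\mid Y],\qquad\Gamma\,D\eta(Y)=I-\Sigma_t\Gamma^{-1}.\tag{A.1}$$
In particular $\mathbb E|\Gamma\eta(Y)|^2\le\operatorname{tr}\Gamma$, and the symmetric matrix $D\eta(Y)$ is integrable.

The function $\rho(\xi)=\mathbb E\,g^2(\xi-\eta(Y))$ is a smooth probability density with compact support in the interior of $2K$. Below, $g$ and $\nabla g$ are evaluated at $\xi-\eta(Y)$. Integration by parts against $p$ gives $\mathbb E[D\eta\,\nabla(g^2)]=-\mathbb E[g^2\eta]$. Together with (A.1) this yields
$$\nabla\rho(\xi)=\mathbb E\big[(\Gamma D\eta+\Sigma_t\Gamma^{-1})\nabla(g^2)\big]=\mathbb E\big[g\,\{2\Sigma_t\Gamma^{-1}\nabla g-g\,\Gamma\eta\}\big].$$
Apply the Cauchy–Schwarz inequality and integrate over $\xi$. The cross term vanishes because $\int g\nabla g=0$, so
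$$\int_{\rho>0}\frac{|\nabla\rho|^2}\rho\le4t^2\,\mathbb E\operatorname{tr}(\Sigma_tJ^{-1}\Sigma_t)+\frac{2\lambda}t.$$
The test functions $\sqrt{\rho+\varepsilon}-\sqrt\varepsilon$ with $\varepsilon\downarrow0$ show that the left side is at least $4\lambda_1(2K)=\lambda$. Hence
$$\mathbb E\operatorname{tr}(\Sigma_tJ^{-1}\Sigma_t)\ge\frac\lambda{8t^2},\qquad t\ge4.\tag{A.2}$$

Now let $Z_t=tJ^{-1/2}X+W_t$, which is an invertible linear image of $Y$. By Bayes' formula, the martingale $M_t=\mathbb E[X\mid Z_s,\ s\le t]$ is a smooth function of $(t,Z_t)$ for $t>0$, with spatial derivative $\Sigma_tJ^{-1/2}$. Itô's formula identifies its quadratic variation, and therefore
$$\int_4^b\mathbb E\operatorname{tr}(\Sigma_tJ^{-1}\Sigma_t)\,\mathrm dt=\mathbb E|M_b-M_4|^2\le\mathbb E|X|^2.$$
Insert (A.2) and let $b\to\infty$. ∎

### A.2 Proof of Lemma 2.1

Clearly (2) implies (1). The function $\varphi_{X,Y}-\varphi_X\otimes\varphi_Y$ belongs to $\mathcal A$ in each variable. Applying (2) in one variable and then in the other gives (3).

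If (1) fails for $P\ne Q$, let $(X,Y)$ have the law $(P\otimes P+Q\otimes Q)/2$. Then
$$\varphi_{X,Y}-\varphi_X\otimes\varphi_Y=\tfrac14(\varphi_P-\varphi_Q)\otimes(\varphi_P-\varphi_Q),$$
so (3) fails.

Finally, suppose $\mu\ne0$ and $\varphi_\mu=0$ almost everywhere. Since $\nu$ is symmetric, the same holds for $\bar\mu$, so we may take $\mu$ real. For $h\ne0$, the measure $\mu-\mu*\delta_h$ has the functional $\varphi_\mu(w)(1-e^{\mathrm iw(h)})$. It is nonzero, because the second factor is nonzero on a dense set. It has total mass zero, and is thus a multiple of $P-Q$ for some $P\neq Q$. So (1) fails. ∎

### A.3 Proof of Theorem 3.1

We may assume $\mu\ne0$. In Steps 1 and 2 let $\mathbb B=\mathbb R^n$.

**Step 1.** Second differences.

Let $\kappa$ be the probability density proportional to $(1+|x|^2/\delta^2)^{-n}$, and put $g=\kappa*|\mu|$ and $u=\log g$. The first two derivatives of $\kappa$ are bounded by a multiple of $\kappa$, and $\kappa(x+v)\le C(1+|v|^2)^n\kappa(x)$. Hence $u$ has bounded first and second derivatives, and $|u(y+v)-u(y)|\le C\log(2+|v|)$. These bounds depend on $n$ and $\delta$. They serve only to justify the limits and interchanges of integrals below. We claim that for every $y$,
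$$\int_0^\infty\{2u(y)-u(y+s\theta)-u(y-s\theta)\}\,\frac{\mathrm ds}{s^2}\le\pi a.\tag{A.3}$$

Choose complex valued $\omega_l\in C_c^\infty$ with $|\omega_l|\le1$ such that $h_l(x)=\kappa(y-x)\omega_l(x)$ satisfies $\int h_l\,\mathrm d\mu\to g(y)$. The functions $f_l(s)=\int h_l(x-s\theta)\,\mu(\mathrm dx)$ satisfy $|f_l(s)|\le g(y+s\theta)$ for real $s$. Writing $h_l(x)=\int\tilde h_l(w)e^{\mathrm i\langle w,x\rangle}\mathrm dw$, we obtain
$$f_l(s)=\int\tilde h_l(w)\,\varphi_\mu(w)\,e^{-\mathrm is\langle w,\theta\rangle}\,\mathrm dw.$$
So $f_l$ is entire of exponential type at most $a$. By the Phragmén–Lindelöf principle, $|f_l(\zeta)|\le\|g\|_\infty e^{a|\operatorname{Im}\zeta|}$. A subsequence converges locally uniformly to a function $f$ with the same bound, with $f(0)=g(y)$ and $|f(s)|\le g(y+s\theta)$. Lemma A.1 now gives (A.3).

**Step 2.** Three summands.

Let $p=g*g*g$ and fix $x$. Give $(Y_1,Y_2,Y_3)$ the density proportional to $g(y_1)g(y_2)g(y_3)$ on the affine space $y_1+y_2+y_3=x$. The three components have the same law. Put
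$$D(s)=\mathbb E\{u(Y_1)-u(Y_1+s\theta)\},\qquad d=\mathbb E\,\partial_\theta u(Y_1)=\partial_\theta\log p(x).$$
Then $D(s)=-ds+O(s^2)$ at zero, and (A.3) gives
$$\int_0^\infty\{D(s)+D(-s)\}\,\frac{\mathrm ds}{s^2}\le\pi a.$$

The shift by $(s\theta,s\theta,-2s\theta)$ preserves the affine space and its Lebesgue measure. Therefore
$$\mathbb E\,\frac{g(Y_1+s\theta)\,g(Y_2+s\theta)\,g(Y_3-2s\theta)}{g(Y_1)\,g(Y_2)\,g(Y_3)}=1,$$
and Jensen's inequality gives $2D(s)+D(-2s)\ge0$. Integrating this against $\mathrm ds/(2s^2)$ over $(\varepsilon,\infty)$, we find
$$0\le\int_\varepsilon^{2\varepsilon}D(s)\,\frac{\mathrm ds}{s^2}+\int_{2\varepsilon}^\infty\{D(s)+D(-s)\}\,\frac{\mathrm ds}{s^2}.$$
As $\varepsilon\downarrow0$ the first term tends to $-d\log2$. Hence $d\le\pi a/\log2\le5a$.

Since $x$ was arbitrary, $p(x+\theta)\le e^{5a}p(x)$ for all $x$. As $\delta\downarrow0$, the measures $p(x)\,\mathrm dx$ converge weakly to $\mathsf m$. This proves the theorem on $\mathbb R^n$.

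**Step 3.** Banach spaces.

Choose $w_1,w_2,\ldots\in\mathbb B^*$ that separate points. They generate the Borel $\sigma$-algebra. Let $L_n=(w_1,\dots,w_n)$. The image $\mu_n$ of $\mu$ under $L_n$ satisfies the assumption with the direction $L_n\theta$.

By martingale convergence, applied to $\mathrm d\mu/\mathrm d|\mu|$, the total variation distance between $|\mu_n|$ and the image of $|\mu|$ tends to zero. The same then holds for the third convolution powers. This proves the inequality for all cylinder sets $L_l^{-1}(A')$, and the monotone class theorem extends it to all Borel sets. ∎

### A.4 Proof of Theorem 3.2

Normalize $\|\mu\|=1$. By Theorem 3.1, $\mathsf m=|\mu|*|\mu|*|\mu|$ is $5K$-Lipschitz. The ball $B=\{|x|\le3R\}$ has $\mathsf m(B)\ge1/8$.

Let $r=h_K(\theta_0)$ be the minimum of $h_K$ on the unit sphere. The nine balls $B+7jR\theta_0$, $0\le j\le8$, are disjoint, and each has mass at least $e^{-280Rr}/8$. Hence $Rr\ge c$ for an absolute constant $c>0$. That is, $|\theta|/R\le h_K(\theta)/c$ for all $\theta$.

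The probability measure proportional to $e^{-|x|/R}\mathsf m(\mathrm dx)$ is therefore $(5+1/c)K$-Lipschitz. Its normalizing constant is at least $e^{-3}/8$, so its second moment is at most $32eR^2$. Lemma A.2 gives $\lambda_1(K)\le CR^2$.

For the converse, let $g\in C_c^\infty(\frac12\operatorname{int}K)$ be real with $\int g^2=1$. The probability density $(2\pi)^{-n}|\hat g|^2$ has the characteristic function $\int g(\xi)g(\xi+w)\,\mathrm d\xi$, which vanishes outside $\operatorname{int}K$. Its second moment is $\int|\nabla g|^2$, and this can be made arbitrarily close to $4\lambda_1(K)$. Markov's inequality completes the proof. ∎

### A.5 Proof of Theorem 3.3

Suppose that $\varphi\in\mathcal A$ vanishes outside $U$ and $\varphi(w_0)\ne0$. The functional $\varphi(w_0+w)\varphi(w_0-w)$ also vanishes outside $U$, because $w_0\pm w\in U$ implies $w\in U$. So we may assume $\varphi=\varphi_\mu$ with $\varphi(0)=1$. Choose $R$ with $|\mu|(\{\|x\|>R\})\le1/4$.

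Let $F$ be a finite dimensional subspace. Choose a probability measure on $F$ that puts mass at most $1/(4\|\mu\|)$ outside the unit ball and whose characteristic function vanishes outside a centered closed ball $B$. Convolve it with the projection of $\mu$ onto $F$. The resulting measure has norm at least $1$, and variation at most $1/2$ outside the ball of radius $R+1$. Its characteristic function vanishes outside $K=\overline{U\cap F}\cap B$. Theorem 3.2 gives
$$\lambda_1(U\cap F)\le\lambda_1(K)\le C(R+1)^2.$$
The bound does not depend on $F$, so $\lambda(U)<\infty$.

Conversely, let $\lambda(U)<\infty$, and let $F_n$ be spanned by the first $n$ vectors of an orthonormal basis. The construction in Section A.4 applies to the open set $U\cap F_n$. It gives probability measures $\mu_n$ on $F_n$ with second moment at most $4\lambda(U)+1/n$ and with $\varphi_{\mu_n}=0$ on $F_n\setminus U$.

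As laws on $\mathbb R^{\mathbb N}$ they are tight. A subsequential limit $\mu$ has second moment at most $4\lambda(U)$, so it lives on $\mathbb H$. Its functional vanishes on $\bigcup_nF_n\setminus U$. This set is dense in $\mathbb H\setminus U$, since $\mathbb H\setminus U$ is the closure of its interior. ∎

### A.6 Proof of Theorem 2.4 and Corollary 2.5

If $\operatorname{supp}\nu$ misses a set $w+U$ with $\lambda(U)<\infty$, then a translate of the functional from Theorem 3.3 vanishes on the support. By Lemma 2.1, Dirichlet density is therefore necessary for every reference measure. This gives one direction of (ii) and of (iii).

**Part (iii).** For $\varphi\in\mathcal A$ let $\Omega(\varphi)=\{\varphi\ne0\}$. This set is open, and so is its convex hull. Let $\varphi\ne0$, and let $G$ be a nonempty convex set, open or closed. We claim that there is a nonzero $\psi\in\mathcal A$ with $\Omega(\psi)\subset\Omega(\varphi)$ such that $\operatorname{conv}\Omega(\psi)$ lies in $G$ or in its complement.

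If $\Omega(\varphi)\subset\overline G$, then $\operatorname{conv}\Omega(\varphi)\subset\operatorname{int}\overline G\subset G$, and we take $\psi=\varphi$. Otherwise choose $w_0\in\Omega(\varphi)\setminus\overline G$, and a vector $v$ with $\langle v,w-w_0\rangle\ge1$ for all $w\in G$. Then
$$\psi(w)=\varphi(w)\,(1-|\langle v,w-w_0\rangle|)_+$$
has the required properties, because the triangular function is a characteristic function.

Now suppose a nonzero $\varphi$ vanishes on $S=\operatorname{supp}\nu$. Apply the claim successively to the convex sets from which $S$ is built. We obtain $\psi\neq0$ such that $V=\operatorname{conv}\Omega(\psi)$ lies in a single atom of the algebra that they generate. This atom meets the complement of $S$, so $V\cap S=\emptyset$.

Take $w_0\in\Omega(\psi)$. The nonzero functional $\psi(w_0+w)\psi(w_0-w)$ vanishes outside $U=(V-w_0)\cap(w_0-V)$. Theorem 3.3 gives $\lambda(U)<\infty$, and $w_0+U$ misses $S$. So $S$ is not Dirichlet dense.

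**Part (ii).** Suppose that $\tau$-density is necessary, and let $U\ne\mathbb H$ be a nonempty symmetric convex $\tau$-open set. Choose $w\notin\overline U$. The sets $w+U$ and $-w+U$ are disjoint and do not contain zero. A reference measure whose support is the complement of their union is not characteristic.

By (iii), this union contains a set $v+U'$ with $\lambda(U')<\infty$. By connectedness, $v+U'$ lies in one of the two pieces. Hence $U'=\frac12(U'-U')\subset\frac12(U-U)=U$, and so $\lambda(U)<\infty$. Thus $\tau$ is contained in the Dirichlet topology.

**Part (i).** Every $\varphi_\mu$ is Sazonov continuous, because
$$|\varphi_\mu(w)-\varphi_\mu(w')|\le2|\mu|(\{\|x\|>R\})+\Big(\|\mu\|\int_{\|x\|\le R}\langle x,w-w'\rangle^2\,|\mu|(\mathrm dx)\Big)^{1/2}.$$
So Sazonov density is sufficient.

Conversely, suppose that $\tau$-density is sufficient, and let $T\neq0$ be Hilbert–Schmidt. For $|\arg z|<\pi/4$ and $q\ge0$,
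$$e^{-z\sqrt q}=\frac z{2\sqrt\pi}\int_0^\infty e^{-sq}\,s^{-3/2}e^{-z^2/(4s)}\,\mathrm ds.$$
Take $z=2+\mathrm i$ and $q=\|Tw\|^2$, and pass to real parts. This shows that $e^{-2\|Tw\|}\cos\|Tw\|$ is a mixture of Gaussian characteristic functionals with respect to a finite signed measure, so it belongs to $\mathcal A$.

Its zero set is the support of a reference measure that is not characteristic. Hence the zero set misses a nonempty convex $\tau$-open set. On that set, $\|Tw\|$ ranges over an interval free of zeros of the cosine, and is therefore bounded. So the seminorm $\|Tw\|$ is $\tau$-continuous. ∎

**Proof of Corollary 2.5.** Let $U=\{\|Tw\|<1\}$. For a finite dimensional subspace $F$, let $T_F$ be the positive semidefinite operator on $F$ with $\|T_Fw\|=\|Tw\|$, and let $t_k$ be its eigenvalues. For $g\in C_c^\infty(U\cap F)$ with $\int g^2=1$,
$$\operatorname{tr}T_F=-2\int g\,\langle T_Fw,\nabla g\rangle\le2\|\nabla g\|_{L^2}.$$
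On the other hand, $U\cap F$ contains the open box with half-sides $(t_k\operatorname{tr}T_F)^{-1/2}$, taken to be infinite when $t_k=0$. The eigenvalue of this box is $\frac{\pi^2}4(\operatorname{tr}T_F)^2$. Since $\sup_F\operatorname{tr}T_F=\|T\|_1$, we obtain (2.1).

The second assertion follows from Lemma 2.1 and Theorem 3.3. If $T$ is Hilbert–Schmidt but not of trace class, then $U$ is Sazonov open and is not a Dirichlet neighbourhood of zero. With Theorem 2.4(i) and (ii) this gives the last assertion. ∎

### A.7 Proof of Theorem 2.3

The map $(\nu,P,Q)\mapsto\mathrm{Ed}_\nu(P,Q)$ is Borel. The reference measures that are not characteristic form the projection of the Borel set $\{(\nu,P,Q):P\ne Q,\ \mathrm{Ed}_\nu(P,Q)=0\}$. So the set in (i) is coanalytic.

For (ii), let $\nu_\sigma$ be the law of $\zeta\Theta$, where $\zeta\sim N(0,1)$ and $\Theta\sim\sigma$ are independent. By Fubini's theorem, $\sigma$ has the Cramér–Wold property if and only if $\nu_\sigma$ is characteristic. So this set is coanalytic as well.

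A *tree* is a set of finite sequences in $\mathbb N$ that is closed under taking initial segments. The trees form a compact metrizable space, in which those without an infinite branch form a complete coanalytic set (Kechris, 1995, Theorem 27.1 and Section 32.B). We reduce this set to the two sets of the theorem.

**Step 1.** The reduction.

Suppose we have sets $A_{k,m}\subset\mathbb B^*$ for $k,m\in\mathbb N$. For $t\in\mathbb N^l$, $l\geq1$, put $A_t=\bigcap_{k\le l}A_{k,t_k}$. Assume the following.

- **(P1)** For every nonzero $\varphi\in\mathcal A$ there is $t\in\mathbb N^{\mathbb N}$ such that, for every $l$, $\varphi$ is nonzero somewhere on $A_{(t_1,\dots,t_l)}$.
- **(P2)** For every $b\in\mathbb N^{\mathbb N}$ there is a nonzero even $\varphi\in\mathcal A$ that vanishes on all $A_{k,m}$ with $m\le b_k$.
- **(P3)** There are reference measures $\nu_t$ such that $\varphi\in\mathcal A$ vanishes $\nu_t$-almost everywhere if and only if it vanishes on $A_t\cup(-A_t)$.

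For a tree $\mathcal T$, let $\mathcal D(\mathcal T)$ consist of the nonempty finite sequences $t$ for which no $s\in\mathcal T$ of the same length satisfies $s_k<t_k$ for all $k$. It always contains the sequence $(1)$. Fix summable weights $c_t>0$ and define
$$\nu_{\mathcal T}=\sum_{t\in\mathcal D(\mathcal T)}c_t\nu_t\Big/\sum_{t\in\mathcal D(\mathcal T)}c_t.\tag{A.4}$$
Whether $t\in\mathcal D(\mathcal T)$ depends on finitely many nodes of $\mathcal T$. So $\mathcal T\mapsto\nu_{\mathcal T}$ is continuous in total variation.

Suppose $\mathcal T$ has a branch $b$. Every $t\in\mathcal D(\mathcal T)$ then has $t_k\le b_k$ for some $k$. The functional from (P2) vanishes $\nu_{\mathcal T}$-almost everywhere, so $\nu_{\mathcal T}$ is not characteristic.

Conversely, suppose a nonzero $\varphi$ vanishes $\nu_{\mathcal T}$-almost everywhere, and take $t$ from (P1). By (P3), no initial segment of $t$ lies in $\mathcal D(\mathcal T)$. The finitely branching tree $\{s\in\mathcal T:s_k<t_k\text{ for all }k\}$ is therefore infinite, and König's lemma gives a branch.

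Thus $\nu_{\mathcal T}$ is characteristic if and only if $\mathcal T$ has no infinite branch. It remains to construct sets satisfying (P1)–(P3).

**Step 2.** The construction for part (i).

By Dvoretzky's theorem (1961), every infinite dimensional Banach space contains, for every $n$, vectors $e_1,\dots,e_n$ with
$$|c|\le\Big\|\sum_ic_ie_i\Big\|\le2|c|,\qquad c\in\mathbb R^n.$$
Choose inductively subspaces $F_j\subset\mathbb B$ of dimension $2^{6j}$ with such bases $(e_{j,i})_i$. We take $F_j$ inside a closed complement of $F_1+\dots+F_{j-1}$, so that the $F_j$ are linearly independent.

Let $Z_j=2^{-4j}\sum_i\zeta_{j,i}e_{j,i}$, with independent standard normal coefficients, and put $\gamma_j(\xi)=\mathbb E e^{\mathrm i\xi(Z_j)}$ for $\xi\in F_j^*$. Then $\mathbb E\|Z_j\|\le2^{1-j}$ and $\gamma_j(\xi)\le\exp(-2^{-8j}\|\xi\|^2/2)$. Hence
$$0<\gamma_j<e^{-2j}\quad\text{on}\quad O_j=\{\xi\in F_j^*:\|\xi\|>2^{5j}\}.\tag{A.5}$$

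Choose a dense sequence $(\xi_{j,m})_m$ in $O_j$ that is linearly independent over $\mathbb Q$. Partition $\mathbb N$ into infinite sets $N_1,N_2,\dots$, and put
$$A_{k,m}=\{w\in\mathbb B^*:\ w|_{F_j}=\xi_{j,m}\text{ for some }j\in N_k\}.$$

*Proof of (P1).* Let $\varphi=\varphi_\mu$, let $\varphi(w)\ne0$, and let $V\subset\mathbb B$ be finite dimensional. We claim that for all sufficiently large $j$ there is $w'$ with
$$w'|_V=w|_V,\qquad\varphi(w')\ne0,\qquad w'|_{F_j}\in O_j.\tag{A.6}$$

Let $\Pi$ be a bounded projection with kernel $V$, and let $\mu'$ be the image under $\Pi$ of $e^{\mathrm iw(x)}\mu(\mathrm dx)$. Then $\varphi_{\mu'}(u)=\varphi(w+u\circ\Pi)$, so $\mu'\ne0$. Let $\mathsf m$ be the normalized third convolution power of $|\mu'|$. Choose $R$ such that the open centered ball of radius $R$ has $\mathsf m$-mass at least $1/2$. None of these objects depends on $j$.

Suppose that no $w'$ satisfies (A.6) for a given $j$. If $\varphi_{\mu'}(u)\ne0$, then the restrictions of both $w$ and $w+u\circ\Pi$ to $F_j$ have norm at most $2^{5j}$. Hence
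$$|u(\theta)|\le2^{5j+1}\|\theta\|\qquad\text{for all }\theta\in F_j\cap\Pi\mathbb B.$$
The space $F_j\cap\Pi\mathbb B$ has dimension $d\ge2^{6j}-\dim V$. By comparison of volumes, its ball of radius $4R$ contains $2^d$ points at mutual distances at least $2R$. The open balls of radius $R$ around these points are disjoint. By Theorem 3.1, each has $\mathsf m$-mass at least $\frac12\exp(-40R\,2^{5j})$. Therefore
$$2^{\,2^{6j}-\dim V-1}\le\exp(40R\,2^{5j}).$$
This fails for all large $j$, which proves the claim.

We now construct $t$ inductively. Suppose that $\varphi(w)\ne0$ and $w|_{F_{j_k}}=\xi_{j_k,t_k}$ with $j_k\in N_k$, for all $k\le l$. Apply (A.6) with $V=F_{j_1}+\dots+F_{j_l}$ and a large $j=j_{l+1}\in N_{l+1}$.

Since $F_j\cap V=\{0\}$, we can change $w'|_{F_j}$ slightly, by a perturbation of small norm, without changing $w'|_V$. By density and continuity we can thus arrange that $w'|_{F_j}=\xi_{j,m}$ for some $m$, while $\varphi(w')\neq0$. Put $t_{l+1}=m$ and continue. This proves (P1).

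*Proof of (P2).* Let $j\in N_k$. By Kronecker's theorem, the vectors $(e^{\mathrm i\xi_{j,m}(x)})_{m\le b_k}$, $x\in F_j$, are dense in the torus. Their convex hull is dense in the closed unit polydisc, and so contains the open polydisc. By (A.5), there is therefore a finitely supported probability measure $\rho_j$ on $F_j$ with
$$\varphi_{\rho_j}(\xi_{j,m})=e^{2j}\gamma_j(\xi_{j,m}),\qquad m\le b_k.$$
Define
$$\psi(w)=\prod_{j=1}^\infty\big\{\gamma_j(w|_{F_j})-e^{-2j}\varphi_{\rho_j}(w|_{F_j})\big\}.$$

Expand the product according to the finite set $S$ of indices at which the second term is chosen. The series $\sum_{j\notin S}Z_j$ converges almost surely. So the term belonging to $S$ is the functional of a measure of norm $\prod_{j\in S}e^{-2j}$. These norms are summable over $S$, and hence $\psi\in\mathcal A$.

Moreover $\psi(0)=\prod_j(1-e^{-2j})>0$, and $\psi$ vanishes on $A_{k,m}$ for $m\le b_k$. Take $\varphi(w)=\psi(w)\psi(-w)$.

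*Proof of (P3).* Each $A_t$ is nonempty, because the $F_j$ are linearly independent. Balls in $\mathbb B^*$ are weak\* compact and metrizable, so $A_t$ has a countable weak\* sequentially dense subset. Let $\nu_t$ be symmetric and purely atomic, with atoms exactly at these points and their negatives. This completes the proof of part (i).

**Step 3.** The construction for part (ii).

Write $\mathbb H=\mathbb R\oplus\bigoplus_{k\ge1}(\ell^2\oplus\ell^2)$, with coordinates $w=(r,(x_k,y_k)_k)$. Let $\Pi_m$ be the projection of $\ell^2$ onto the first $m$ coordinates. Put
$$Q_k(x)=2^{-k}\sum_{i\geq1}i^{-2}\langle x,e_i\rangle^2,\qquad A_{k,m}=\{w:\ y_k=\Pi_my_k,\ \ Q_k(x_k)=kr^2+\|y_k\|^2\}.$$
The sets $A_t$ are nonzero closed symmetric cones. Let $\sigma_t$ be a symmetric probability measure whose support is the intersection of $A_t$ with the unit sphere. Then $\nu_t=\nu_{\sigma_t}$ satisfies (P3). The measure (A.4) equals $\nu_{\sigma_{\mathcal T}}$, where $\sigma_{\mathcal T}$ is the corresponding mixture of the $\sigma_t$, and $\sigma_{\mathcal T}$ depends continuously on $\mathcal T$.

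*Proof of (P1).* It suffices to show that a point $w$ with $\varphi(w)\ne0$ can be moved into some $A_{k,m}$, keeping $\varphi\neq0$, by changing only $(x_k,y_k)$. We then do this for $k=1,2,\dots$ in turn.

By continuity we first make $y_k$ finitely supported. As a function of $x_k$ alone, $\varphi$ is the functional of a nonzero measure on $\ell^2$. Since $\sum_i1/i=\infty$, Theorem 3.3 and (2.1) show that it does not vanish identically outside any set $\{Q_k<c\}$. So we can move $x_k$, keeping $\varphi\ne0$, to a point where
$$\beta=Q_k(x_k)-kr^2-\|y_k\|^2>0.$$
Finally replace $y_k$ by $y_k+\sqrt\beta\,e_m$. For large $m$ the new point lies in $A_{k,m}$. By weak sequential continuity, $\varphi$ is still nonzero there.

*Proof of (P2).* Let $\chi\neq0$ be smooth, even and supported in $\{1\le|r|\le2\}$. Put
$$\varphi(w)=\chi(r)\prod_{k=1}^\infty\Big\{e^{-Q_k(x_k)}-e^{-kr^2-\|\Pi_{b_k}y_k\|^2}\Big\},$$
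with the value zero where $\chi(r)=0$. This function is even and vanishes on $A_{k,m}$ for $m\le b_k$. It is nonzero when $\chi(r)\ne0$ and all other coordinates vanish.

Expand the product as in Step 2. The term belonging to a finite set $S$ is $\pm\chi(r)e^{-sr^2}$ times a Gaussian characteristic functional, where $s=\sum_{k\in S}k$. Here we use that the traces of the forms $Q_k$ are summable.

The function $\chi(r)e^{-sr^2}$ and its derivative have $L^2$ norms $O(e^{-s/2})$. By the Cauchy–Schwarz inequality and Plancherel's theorem, it is the Fourier transform of a measure of norm $O(e^{-s/2})$. Since
$$\sum_Se^{-s/2}=\prod_k(1+e^{-k/2})<\infty,$$
we conclude that $\varphi\in\mathcal A$. This completes the proof of part (ii). ∎
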